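\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem*{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Acyclic Formation Tracking without a Top-Speed Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding-mode laws track leaders of unknown velocity by making the followers faster than the leaders. We treat the critical case in which all agents have the same top speed $\gamma$. The agents are single integrators in $\R^d$, $d\ge2$, and the sensing graph is directed and acyclic. Each follower measures exactly, in a fixed right-handed frame of its own, the relative positions of $d$ neighbors whose desired positions are affinely independent. The leaders translate together, possibly always at top speed, but their net displacement over any time $T$ is at most $\mu\gamma T+D$, where $\mu\in(0,1)$ is known and $D$ is unknown. This covers every motion in a bounded workspace, and such a bound is necessary for uniform convergence. We construct memoryless, communication-free laws that attain the desired formation from every initial state. Convergence takes finite time if $D=0$. Otherwise it is exponential, with a rate $c\gamma/D$ in which $c$ depends only on $d$ and $\mu$. No causal controller, even a centralized one, improves this worst-case rate by more than a factor depending on $d$ and $\mu$. On graphs with cycles, followers with memory and synchronized clocks can track asymptotically whenever a bounded continuous law attains the formation for leaders at rest.
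\end{abstract}

\section{Introduction}
In a flock of birds or a fleet of vehicles, the members in front are usually built like those behind them. A follower that has fallen back cannot count on outrunning its leader. It can recover only by cutting corners when the leader turns. This paper asks whether that is enough to acquire and keep a rigid formation.

Formation control schemes differ in what the agents sense \cite{survey}. In the distance-based setting, each agent measures relative positions in its own frame, and no common orientation is available. For stationary formations, local stabilization has been studied on undirected graphs \cite{krick} and on directed graphs \cite{yu,theran}. On acyclic graphs, signed quantities can be used to remove mirror ambiguities and obtain global results \cite{liu,bispherical}.

When the leaders move with an unknown bounded velocity, the standard tool is a signum term that dominates this velocity \cite{caoren}. Vu, Trinh and Ahn \cite{vu} applied it to acyclic distance-based formations with $d$ leaders and obtained local finite-time tracking. Related laws exist for bearing and angle constraints \cite{trinh,vutrinh,lephan}. These designs rely on a surplus of control authority. For leaders of speed at most $\gamma$, the law of \cite{vu} commands speeds above $\gamma\sqrt d$.

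With no surplus, even one follower faces Rado's lion and man problem. Besicovitch showed that a man in a disc can avoid capture forever by a lion of equal speed \cite{littlewood}. Pure pursuit makes the distance tend to zero in a bounded convex domain \cite{abg}, but only at the rate $1/t$ in general. Alonso, Goldstein and Reingold \cite{agr} obtained an exponential approach in a disc, using positions relative to its center. A follower has no such landmark. It also does not know its target point, which it must infer from neighbors that are still converging. The inferred point can move faster than $\gamma$ although no agent does.

In this paper, we solve the equal-speed problem for acyclic formations with exact measurements in fixed frames of a common handedness. The leaders are assumed to have a long-run net speed below $\gamma$, in the sense of Assumption~\ref{as:motion}. Theorem~\ref{th:main} gives global exponential tracking by memoryless laws, at a rate that does not depend on the size or shape of the formation. Theorem~\ref{th:lower} shows that the assumption is necessary for uniform convergence and that the order of the rate is optimal. Theorem~\ref{th:cycles} covers graphs with cycles, using memory and synchronized clocks, and gives no rate. To our knowledge, a memoryless exponential law based on relative position alone is new even for one pursuer.

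The construction has two ingredients. First, each follower moves along the inward normals of a nested family of convex bodies in which consecutive bodies share most of their boundary. Between two such bodies the follower's heading is nearly constant, and the leaders cannot match a constant heading for long. Second, the bodies depend on the inferred target only through staircase functions. Many of them therefore stay exactly fixed when the inferred target moves slightly. Staggering the staircases is an adaptation of the shifted-grid idea \cite{hm}.

Section 2 states the assumptions and the problem. Section 3 contains the control law, its analysis and the converse results. Section 4 works out two examples, and Section 5 lists what remains open.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the unit sphere of $\R^d$ is $\mathbb S$, and $B(a,\rho)$ is the closed ball of center $a$ and radius $\rho$. We put $\sgn(y)=y/\|y\|$ for $y\ne0$ and $\sgn(0)=B(0,1)$.

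The support function of a nonempty compact convex set $K$ is $h(\omega)=\max_{y\in K}\omega^\top y$. We use three standard facts \cite[Sec.~1.7]{schneider}. Every convex, positively homogeneous function on $\R^d$ is the support function of exactly one such set. Inclusions and Minkowski sums of sets correspond to inequalities and sums of support functions. If $h$ is differentiable at $\omega\in\mathbb S$, then $\nabla h(\omega)$ is the only point of $K$ with outer normal $\omega$.

\subsection{Problem Formulation}
There are $n$ agents with positions $p_i\in\R^d$, $d\ge2$, divided into leaders $\mc L$ and followers $\mc F$. Let $p^*$ be the desired formation, placed so that the leaders start at their desired positions. The dynamics are
\begin{align*}
p_j(t)&=p_j^*+r(t),\qquad r(t)=\int_0^t f(s)\,ds, && j\in\mc L,\\
\dot p_i&=u_i, && i\in\mc F,
\end{align*}
where the measurable velocity $f$ is unknown to the followers.

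Follower $i$ has a local frame with a constant unknown orientation $Q_i\in SO(d)$. It measures $Q_i^\top(p_j-p_i)$ for its neighbors $j\in\mc N_i$ and chooses $u_i^i=Q_i^\top u_i$. It knows the desired shape formed by itself and its neighbors, but not the orientation of that shape. The sensing graph $\mc G$ has the edges $(i,j)$ with $i\in\mc F$ and $j\in\mc N_i$.

\begin{Assumption}\label{as:graph}
The graph $\mc G$ is acyclic. Each follower has $d$ neighbors, and their desired positions are affinely independent.
\end{Assumption}

\begin{Assumption}\label{as:motion}
We have $\|f\|\le\gamma$, and there are $\mu\in(0,1)$ and $D\ge0$ such that
\begin{equation}\label{eq:motion}
\|r(t)-r(s)\|\le\mu\gamma(t-s)+D\qquad\text{for all }0\le s\le t.
\end{equation}
\end{Assumption}

Assumption~\ref{as:graph} includes the formations of \cite{vu}. In Assumption~\ref{as:motion}, the case $D=0$ is the usual speed advantage $\|f\|\le\mu\gamma$. When $D>0$, the leaders may travel at speed $\gamma$ at all times. If they remain in a bounded workspace, \eqref{eq:motion} holds for every $\mu$, with $D$ equal to its diameter.

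Define the tracking errors
\[
x_i=p_i-p_i^*-r,\qquad E=\max_i\|x_i\|.
\]
Every inter-agent distance is within $2E$ of its desired value.

\begin{Problem}
Under Assumptions~\ref{as:graph} and~\ref{as:motion}, find for each follower a function $u_i^i$ of its current measurements such that (i) $\|u_i^i\|\le\gamma$, (ii) $E(t)\to0$ from every initial state, and (iii) $E$ stays small if it starts small.
\end{Problem}

\section{Main Results}
\subsection{Proposed control laws}
\emph{Step 1: the estimated offset.} Let $\mc N_i=\{j_1,\dots,j_d\}$, and call $\pi(i)=j_1$ the parent of $i$. Put $\xi_s=p_{j_s}-p_{j_1}$ for $s=2,\dots,d$. Let $\xi_1$ be the generalized cross product of $\xi_2,\dots,\xi_d$; for $d=2$ it is $\xi_2$ turned by a right angle. At $p^*$ these $d$ vectors form a basis, so $p_i^*-p_{\pi(i)}^*=\sum_s c_s\xi_s^*$. The coefficients $c_s$ do not depend on the orientation of $p^*$. Define
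\[
b_i=Q_i^\top(p_i-p_{\pi(i)}),\qquad
a_i=\operatorname{sat}_i\Big(\sum_{s=1}^d c_sQ_i^\top\xi_s\Big),\qquad
a_i^*=Q_i^\top(p_i^*-p^*_{\pi(i)}),
\]
where $\operatorname{sat}_i$ is the projection onto $B(0,\|a_i^*\|)$.

The cross product commutes with rotations, so the follower can compute $b_i$ and $a_i$. It does not know $a_i^*$. The estimate $a_i$ is a bounded, locally Lipschitz function of the neighbors' errors and equals $a_i^*$ when they vanish. Hence there is a constant $L$, depending only on the desired formation and $\mc G$, such that in every configuration
\begin{equation}\label{eq:L}
\|a_i-a_i^*\|\le L\max_{j\in\mc N_i}\|x_j\|,\qquad \|b_i-a_i^*\|=\|x_i-x_{\pi(i)}\|.
\end{equation}

\emph{Step 2: constants.} All choices in Steps 2 and 3 depend only on $d$ and $\mu$. Put $N=3d+4$. Take a smooth partition of unity $\psi_0,\dots,\psi_{M-1}$ on $\mathbb S$ such that each $\psi_m$ is supported in a closed spherical cap $Z_m$ with
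\begin{equation}\label{eq:caps}
\operatorname{diam}Z_m\le\frac{1-\mu}{2N}.
\end{equation}
Take a simplex containing $B(0,1)$, with vertices $v_0,\dots,v_d$, and let $V=\max_l\|v_l\|$. The barycentric coordinates $\beta_l(\omega)$ of $\omega\in\mathbb S$ are nonnegative. Let $\varphi_{ml}\ge0$ be the positively homogeneous extension of $\psi_m\beta_l$ from $\mathbb S$ to $\R^d$. Then
\begin{equation}\label{eq:phi}
\sum_{m,l}\varphi_{ml}(\omega)=\|\omega\|,\qquad \sum_{m,l}\varphi_{ml}(\omega)v_l=\omega .
\end{equation}
Choose $\eta\in(0,1/8]$ so small that
\begin{equation}\label{eq:convex}
\tfrac12\|\omega\|+\sum_{m,l}c_{ml}\varphi_{ml}(\omega)\ \text{ is convex whenever all }c_{ml}\in[0,8\eta].
\end{equation}
This is possible because, at $\omega\in\mathbb S$, all the Hessians involved are bounded and annihilate $\omega$, while the Hessian of the norm is the identity on $\omega^\perp$. Finally, set
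\[
\lambda=\frac{\eta}{32M},\qquad \tau=\frac{\lambda}{8N},\qquad \theta=\frac{\tau}{8V}.
\]

\emph{Step 3: the convex bodies.} For each $m$, define the staircase
\[
\Gamma_m(z)=\lfloor z\rfloor+\min\Big\{1,\max\Big\{0,\frac{z-\lfloor z\rfloor-m/M}{\tau}\Big\}\Big\},\qquad z\in\R.
\]
It is continuous and nondecreasing, and $\lfloor z\rfloor\le\Gamma_m(z)\le\lfloor z\rfloor+1$. It is locally constant outside the integer translates of $[m/M,m/M+\tau]$, which we call its \emph{ramps}. Any two distinct ramps, of the same staircase or of different ones, are more than $1/(2M)$ apart.

For $k\in\mathbb Z$ and $y\in\R$, put
\[
\delta_k=\eta2^k,\qquad S_{m,k}(y)=\delta_k\big(\Gamma_m(y/\delta_k)+3\big)\in[y+2\delta_k,\;y+4\delta_k].
\]
Extend $S_{m,k}$ to real $k$ by linear interpolation. For $a\in\R^d$ and $\rho>0$, define
\begin{equation}\label{eq:h}
\sigma_m(y,\rho)=S_{m,\Gamma_m(\log_2\rho)}(y),\qquad
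h_{a,\rho}(\omega)=\sum_{m,l}\sigma_m(v_l^\top a+\rho,\rho)\,\varphi_{ml}(\omega).
\end{equation}

\begin{Lemma}\label{lem:bodies}
The function $h_{a,\rho}$ is the support function of a convex body $K(a,\rho)$ with the following properties.
\begin{enumerate}
\item[(i)] $B(a,\rho)\subset K(a,\rho)\subset B(a,2\rho)$, and $K(a,\rho)$ is the sum of a compact convex set and $B(0,\rho/2)$.
\item[(ii)] $K(a,\rho)\subset K(a,\rho')$ if $\rho\le\rho'$.
\item[(iii)] Every $b\ne a$ lies on the boundary of $K(a,\rho)$ for some $\rho$. The outer unit normal $\nu(b,a)$ at $b$ is unique, is the same for all such $\rho$, and is continuous on $\{b\neq a\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Only the integers $k=\lfloor\log_2\rho\rfloor$ and $k+1$ enter $\sigma_m(y,\rho)$, so $0\le\sigma_m(y,\rho)-y\le8\eta\rho$. By \eqref{eq:phi},
\[
h_{a,\rho}(\omega)=a^\top\omega+\rho\|\omega\|+\rho\sum_{m,l}c_{ml}\varphi_{ml}(\omega),\qquad c_{ml}\in[0,8\eta].
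\]
By \eqref{eq:convex}, $h_{a,\rho}-\frac\rho2\|\cdot\|$ is convex. Together with $8\eta\le1$, this gives (i).

Since $S_{m,k-1}(y)\le y+2\delta_k\le S_{m,k}(y)$, the function $\sigma_m$ is nondecreasing in both arguments. This gives (ii).

For (iii), consider
\begin{equation}\label{eq:g}
g(\rho)=\max_{\omega\in\mathbb S}\big(\omega^\top b-h_{a,\rho}(\omega)\big).
\end{equation}
It is continuous, positive exactly when $b\notin K(a,\rho)$, and zero exactly when $b\in\partial K(a,\rho)$. By (i), it has a zero, and all its zeros lie in $[\|b-a\|/2,\|b-a\|]$. Also by (i), each boundary point belongs to a ball contained in the body, so its normal is unique. If $b$ is on the boundaries of two nested bodies, the normal of the larger one is a normal of the smaller one, so the two agree.

Thus $\nu(b,a)$ is the only $\omega\in\mathbb S$ such that $b\in K(a,\rho)$ and $\omega^\top b=h_{a,\rho}(\omega)$ for some $\rho$ in that interval. This condition is closed and $\mathbb S$ is compact, so $\nu$ is continuous.
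\end{proof}

The proposed law is
\begin{equation}\label{eq:law}
u_i^i=-\gamma\,\nu(b_i,a_i).
\end{equation}
To evaluate it, the follower finds a zero of the monotone function \eqref{eq:g} and takes the maximizing $\omega$. The law does not depend on $D$, and it is continuous except where $b_i=a_i$. There we allow $\nu$ to take any value in $B(0,1)$. The closed loop is then a bounded, upper semicontinuous differential inclusion with compact convex values. Its solutions exist for all $t\ge0$ and include the Filippov solutions \cite{filippov}. The results below hold for all of them.

\subsection{Stability analysis}
\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:graph} and~\ref{as:motion} hold. There are constants $C_0$, depending only on $d$ and $\mu$, and $C$, depending also on $\mc G$ and the desired formation, such that every solution under \eqref{eq:law} satisfies $E(t)\le CE(0)$ for all $t\geq 0$, and
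\begin{equation}\label{eq:rate}
E(t)\le C\,2^{-k}E(0)\qquad\text{for }\ t\ge\frac{CE(0)+C_0kD}{\gamma},\quad k=0,1,2,\dots
\end{equation}
In particular, if $D>0$, the error decays exponentially with rate $\gamma\ln2/(C_0D)$. If $D=0$, it vanishes for $t\ge CE(0)/\gamma$.
\end{Theorem}

We first study one follower. In its local frame,
\begin{equation}\label{eq:one}
\dot b\in-\gamma\,\nu(b,a(t))-w(t),\qquad t\ge t_0,
\end{equation}
where $w$ is the velocity of the parent. We assume that $a(\cdot)$ is continuous and stays in a ball $A=B(a^*,\varepsilon)$, and that
\begin{equation}\label{eq:w}
\|w\|\le\gamma,\qquad \Big\|\int_s^t w\Big\|\le\mu\gamma(t-s)+D'\quad(t_0\le s\le t).
\end{equation}
No bound is placed on the speed of $a(\cdot)$. A radius $\rho$ is called \emph{clean} if $K(a,\rho)$ is the same body for all $a\in A$. We then denote this body by $K_\rho$.

\begin{Lemma}\label{lem:clean}
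Let $\rho>0$ and $\varepsilon\le4\theta\rho$, and put $J=[(1-\lambda)\rho,\rho]$.
\begin{enumerate}
\item[(i)] There is a union $Z$ of at most $N$ caps $Z_m$ such that, for $\omega\in\mathbb S\setminus Z$, the value $h_{a,\rho'}(\omega)$ does not depend on $(a,\rho')\in A\times J$.
\item[(ii)] The interval $[(1-\lambda)\rho,(1-\lambda/2)\rho]$ contains a clean radius.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $k_0=\lfloor\log_2\rho\rfloor$. On $A\times J$, consider the $N=1+3(d+1)$ functions
\[
\log_2\rho',\qquad \frac{v_l^\top a+\rho'}{\delta_k}\quad(0\le l\le d,\ |k-k_0|\le1),
\]
which we call phases. Since $J\subset[\rho/2,\rho]$, the coefficient $\sigma_m(v_l^\top a+\rho',\rho')$ is determined by the values of $\Gamma_m$ at the phases.

For these $k$ we have $\eta\rho/4\le\delta_k\le2\eta\rho$. As $a$ ranges over $A$, the number $v_l^\top a$ varies by at most $2V\varepsilon\le\tau\rho$. Each phase of the second kind therefore ranges over an interval of length at most
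\[
\frac{(\lambda+\tau)\rho}{\eta\rho/4}\le\frac{8\lambda}{\eta}=\frac1{4M}.
\]
The first phase ranges over an interval of length $-\log_2(1-\lambda)\le2\lambda\le1/(4M)$. Hence the range of each phase meets at most one ramp among those of all the staircases.

Let $Z$ be the union of the caps $Z_m$ for which a ramp of $\Gamma_m$ is met. There are at most $N$ of them. For every other $m$, the coefficients of $\varphi_{ml}$ in \eqref{eq:h} are constant on $A\times J$. This proves (i).

Fix a phase and discard those $\rho'\in J$ for which it lies in a ramp for some $a\in A$. The discarded set has length at most $\tau\rho$ for the first phase, and at most $\tau\delta_k+\tau\rho\le2\tau\rho$ for any other. Over all phases, we discard a length of at most $2N\tau\rho=\lambda\rho/4$. The interval in (ii) has length $\lambda\rho/2$, so some $\rho'$ in it remains. For this $\rho'$, every staircase is constant on the range of every phase as $a$ varies in $A$. Hence $\rho'$ is clean.
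\end{proof}

\begin{Lemma}\label{lem:inv}
If $\rho$ is clean, then $K_\rho$ is forward invariant for \eqref{eq:one}.
\end{Lemma}

\begin{proof}
Let $\zeta=\operatorname{dist}(b,K_\rho)$, and consider a time at which $\zeta>0$. Let $e$ be the unit vector from the nearest point of $K_\rho$ to $b$. By Lemma~\ref{lem:bodies}(i), there is a ball $B(c,\rho/2)\subset K_\rho$ with $b=c+(\rho/2+\zeta)e$.

Since $b\notin K_\rho=K(a,\rho)$, we have $b\ne a$, and $\omega=\nu(b,a)$ is the normal at $b$ of a body $K(a,\rho')\supset K_\rho$. That body contains the ball, so $\omega^\top b\ge\omega^\top c+\rho/2$. This reads $(\rho/2+\zeta)\,\omega^\top e\ge\rho/2$, whence $1-\omega^\top e\le2\zeta/\rho$. Therefore, almost everywhere on $\{\zeta>0\}$,
\[
\dot\zeta=e^\top(-\gamma\omega-w)\le\gamma(1-\omega^\top e)\le\frac{2\gamma}{\rho}\,\zeta .
\]
By Gr\"onwall's inequality, once $\zeta$ is zero it remains zero.
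\end{proof}

\begin{Lemma}\label{lem:half}
There is a constant $C_0\ge2$, depending only on $d$ and $\mu$, with the following property. Let $R>0$, $\varepsilon=\theta R$ and $\|b(t_0)-a^*\|\le R$. Then $\|b(t)-a^*\|\le4R$ for all $t\ge t_0$, and
\[
\|b(t)-a^*\|\le R/2\qquad\text{for }t\ge t_0+C_0(D'+R)/\gamma .
\]
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:clean} applies to every $\rho\ge R/4$. With $\rho=2R$, it gives a clean radius $\rho_0\in[R,2R]$. Then $B(a^*,R)\subset K_{\rho_0}\subset B(a^*,4R)$, and Lemma~\ref{lem:inv} gives the first bound.

As long as $\rho_j>R/4$, choose a clean radius $\rho_{j+1}\in[(1-\lambda)\rho_j,(1-\lambda/2)\rho_j]$. The process stops after at most $q=\lceil2\lambda^{-1}\ln8\rceil$ steps, and the last body lies in $B(a^*,R/2)$. All these bodies are invariant. It remains to bound the time spent between two consecutive ones.

Suppose that $b(t)\in K_{\rho_j}\setminus K_{\rho_{j+1}}$ on $[t_1,t_2]$, and put $\omega(t)=\nu(b(t),a(t))$. Let $Z$ be the set given by Lemma~\ref{lem:clean}(i) for $\rho=\rho_j$. At each such time, the function \eqref{eq:g} has a zero $\rho'\in(\rho_{j+1},\rho_j]$, and so $b=\nabla h_{a,\rho'}(\omega)$. If $\omega$ were outside the closed set $Z$, then $h_{a,\rho'}$ and $h_{a,\rho_{j+1}}$ would agree near $\omega$. This would give $b=\nabla h_{a,\rho_{j+1}}(\omega)\in K_{\rho_{j+1}}$, a contradiction. Hence $\omega(t)\in Z$ on $[t_1,t_2]$.

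Since $\omega(\cdot)$ is continuous, it stays in one connected component of $Z$. By \eqref{eq:caps}, this component has diameter at most $(1-\mu)/2$. Thus $\omega(t_1)^\top\omega(t)\ge(1+\mu)/2$. Using \eqref{eq:w} and $\operatorname{diam}K_{\rho_j}\le8R$, we obtain
\[
-8R\le\omega(t_1)^\top\big(b(t_2)-b(t_1)\big)\le-\frac{1+\mu}{2}\gamma(t_2-t_1)+\mu\gamma(t_2-t_1)+D'.
\]
So $t_2-t_1\le2(D'+8R)/((1-\mu)\gamma)$. The lemma follows with $C_0=16q/(1-\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $H_i$ be the length of the longest directed path from $i$ to a leader. Put $H=\max_iH_i$ and $\Lambda=\max\{16,8L/\theta\}$. Suppose that, for some $\varrho>0$,
\begin{equation}\label{eq:hyp}
\|b_i(t_0)-a_i^*\|\le\Lambda^{H_i}\varrho\qquad\text{for all }i\in\mc F.
\end{equation}
We claim that
\begin{align}
\|x_i(t)\|&\le8\Lambda^{H_i}\varrho &&\text{for all }i\text{ and }t\ge t_0,\label{eq:c1}\\
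\|b_i(t)-a_i^*\|&\le\tfrac12\Lambda^{H_i}\varrho &&\text{for }i\in\mc F\text{ and }t\ge t_0+C_0(D+2\Lambda^H\varrho)/\gamma.\label{eq:c2}
\end{align}

We use induction on $H_i$. For leaders, $x_i=0$. Let $i$ be a follower, and put $R=\Lambda^{H_i}\varrho$. Its neighbors have $H_j\le H_i-1$, so $\|x_j(t)\|\le8R/\Lambda$ for $t\ge t_0$. By \eqref{eq:L}, $\|a_i(t)-a_i^*\|\le\theta R$.

The parent has speed at most $\gamma$, and its position is $p^*_{\pi(i)}+r+x_{\pi(i)}$. Hence $w=Q_i^\top\dot p_{\pi(i)}$ satisfies \eqref{eq:w} with $D'=D+16R/\Lambda\le D+R$. Lemma~\ref{lem:half} now gives \eqref{eq:c2}. It also gives $\|x_i\|\le4R+8R/\Lambda\le8R$, which is \eqref{eq:c1}. Note that all followers halve their bounds during the same interval. None of them waits for its neighbors to converge.

Let $\varrho_0>0$ with $\varrho_0\ge E(0)$. Then \eqref{eq:hyp} holds at time $0$ with $\varrho=\varrho_0$. Applying \eqref{eq:c2} $k$ times shows that \eqref{eq:hyp} holds with $\varrho=2^{-k}\varrho_0$ at the time
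\[
t_k=\frac{C_0}{\gamma}\sum_{j=0}^{k-1}\big(D+2^{1-j}\Lambda^H\varrho_0\big)\le\frac{C_0kD+4C_0\Lambda^H\varrho_0}{\gamma}.
\]
By \eqref{eq:c1}, $E(t)\le8\Lambda^H2^{-k}\varrho_0$ for $t\ge t_k$. Take $\varrho_0=E(0)$, or let $\varrho_0\to0$ if $E(0)=0$. Both estimates follow with $C=4C_0\Lambda^H$. For $D=0$, let $k\to\infty$ in \eqref{eq:rate}.
\end{proof}

\begin{Remark}\label{rem:lock}
A brief slowdown locks the formation exactly. Suppose that $\|f\|\le\mu\gamma$ on $[t_1,t_2]$, where $t_2=t_1+CE(t_1)/\gamma$. The case $D=0$, applied on this interval, gives $E(t_2)=0$. The stability estimate then gives $E=0$, and $\dot p_i=f$ almost everywhere, from $t_2$ on. The required duration is exponentially small in $t_1$.
\end{Remark}

\begin{Remark}\label{rem:vel}
If $\|f\|\equiv\gamma$, then $\|u_i-f\|^2\le-2f^\top\dot x_i$. For Lipschitz $f$, integration by parts shows that $\int_t^{t+1}\|u_i-f\|^2$ decays exponentially. We do not claim pointwise convergence of the velocities in this case.
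\end{Remark}

\subsection{Limits of equal-speed tracking}
By Theorem~\ref{th:main}, Assumption~\ref{as:motion} allows a unit error to be halved within a fixed time, whenever it occurs. Part (i) below is the converse, and it holds even if the follower knows $f$ in advance. In part (ii), a \emph{causal controller} is any rule that assigns to $f$ follower trajectories of speed at most $\gamma$, such that the positions at time $t$ depend only on $f|_{[0,t]}$. It may be centralized and may use memory and a global frame.

\begin{Theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] Let $\|f\|\le\gamma$, and let $i$ be a follower. Suppose that there is $T>0$ such that, for every $t_0\ge0$ and every unit vector $x_i(t_0)$, some input bounded by $\gamma$ achieves $\|x_i(t_0+T)\|\le1/2$. Then Assumption~\ref{as:motion} holds for some $\mu$ and $D$.
\item[(ii)] Let $\mu\in(0,1)$ and $D>0$. For every initial state and every causal controller, there is a piecewise constant $f$ satisfying Assumption~\ref{as:motion} for which
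\[
E(t)\ge E(0)\,(\mu/2)^{1+6\gamma t/(\mu D)}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Put $\Delta=r(t_0+T)-r(t_0)$, and choose the unit vector $x_i(t_0)$ opposite to $\Delta$ (arbitrarily if $\Delta=0$). Then $\|x_i(t_0+T)\|\ge1+\|\Delta\|-\gamma T$, so $\|\Delta\|\le\gamma T-1/2$. Splitting $[s,t]$ into intervals of length $T$ and a remainder gives
\[
\|r(t)-r(s)\|\le\gamma(t-s)-\frac12\Big\lfloor\frac{t-s}{T}\Big\rfloor\le\Big(\gamma-\frac1{2T}\Big)(t-s)+\frac12 .
\]

(ii) We modify Besicovitch's sideways escape \cite{littlewood}. Assume that $E(0)>0$, and write $x=x_i$ for a follower with $\|x_i(0)\|=E(0)$. Put $\kappa=\mu/2$, $T=\mu D/(6\gamma)$ and $z_0=0\in\R^d$. At time $kT$, let $e_k=-x(kT)/\|x(kT)\|$, and choose a unit vector $o_k\perp e_k$ with $o_k^\top z_k\le0$. Define
\[
\omega_k=\kappa e_k+\sqrt{1-\kappa^2}\,o_k,\qquad z_{k+1}=(1-\kappa^2)z_k+o_k,
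\]
and set $f=\gamma\omega_k$ on $(kT,(k+1)T]$. Causality allows this recursive definition.

On that interval, $-\omega_k^\top x$ has derivative $\gamma-\omega_k^\top u_i\ge0$ and initial value $\kappa\|x(kT)\|$. Hence $\|x(t)\|\ge\kappa\|x(kT)\|>0$ there, which yields the stated bound.

It remains to check \eqref{eq:motion}. From $\|z_{k+1}\|^2\le(1-\kappa^2)\|z_k\|^2+1$ we get $\|z_k\|\le1/\kappa$. Since $o_k=z_{k+1}-z_k+\kappa^2z_k$, a sum of $q$ consecutive vectors $o_k$ has norm at most $2/\kappa+\kappa q$. So a sum of $q$ consecutive vectors $\omega_k$ has norm at most $\mu q+4/\mu$. Allowing for two incomplete steps,
\[
\|r(t)-r(s)\|\le\mu\gamma(t-s)+\gamma T(4/\mu+2)\le\mu\gamma(t-s)+D.\qedhere
\]
\end{proof}

Thus, under Assumption~\ref{as:graph}, finite-time tracking of all motions in Assumption~\ref{as:motion} is possible exactly when $D=0$. For $D>0$ and fixed $d$ and $\mu$, the best worst-case exponential rate is of order $\gamma/D$, and \eqref{eq:law} attains this order.

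\subsection{Graphs with cycles}
If the followers may store data, integrate their own velocities and read synchronized clocks, equal-speed tracking reduces to the problem with leaders at rest.

\begin{Theorem}\label{th:cycles}
Let $\mc G$ be any graph in which every follower has a directed path to a leader. Suppose that, for $f=0$, some continuous memoryless local laws bounded by $\gamma$ make all solutions starting in a set $\mc B$ converge to $p^*$. Then there are communication-free laws bounded by $\gamma$, using the same measurements together with memory and synchronized clocks, such that $E(t)\to0$ for every initial state in $\mc B$ and every $f$ satisfying Assumption~\ref{as:motion}. These laws depend on neither $\mu$ nor $D$.
\end{Theorem}

\begin{proof}
Let $P=\bigcup_{k\ge1}[k,k+1/(2k)]$ be a set of pauses. It has infinite measure. A follower that senses a leader recovers $r(t)$ in its own frame from that measurement and the integral of its own velocity. It computes $\tilde r$ from
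\[
\tilde r(0)=0,\qquad \dot{\tilde r}=0\ \text{ on }P,\qquad \dot{\tilde r}\in\gamma\sgn(r-\tilde r)\ \text{ off }P.
\]
The map $\sgn$ is monotone and commutes with rotations. Hence the solution is unique, and all these followers compute the same vector $\tilde r$. They replace each sensed leader $j$ by a virtual leader at $p_j-r+\tilde r=p_j^*+\tilde r$.

During pauses, all followers apply the given laws. On each interval between pauses, a follower stores the initial value $b_i^0$ of its offset $b_i$ from a parent. The parent is the next agent on a fixed shortest path to the virtual leaders. The follower applies $u_i^i\in-\gamma\sgn(b_i-b_i^0)$. Its parent has speed at most $\gamma$, so $\|b_i-b_i^0\|$ cannot increase and remains zero.

Consequently, the vectors $p_i-\tilde r$ are constant off $P$, and on $P$ they obey the closed loop with leaders at rest. Hence $p_i-\tilde r\to p_i^*$. It remains to show that $y=r-\tilde r\to0$.

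Fix $\delta>0$, and choose $T$ with $(1-\mu)\gamma T\ge D+1$. Let $I$ be an interval of length $T$ whose pauses have total length $s$. On $I$, the norm $\|y\|$ can increase by at most $\gamma s$. Suppose that $\|y\|\ge\delta$ throughout $I$, and put
\[
e=y/\|y\|,\qquad U=\int_{I\setminus P}(\gamma-e^\top f).
\]
Then $\|y\|$ decreases over $I$ by at least $U-\gamma s$. Off $P$ we have $\|\dot y\|^2\le2\gamma(\gamma-e^\top f)$. So the length $W$ of the path of $y$ on $I$ satisfies $W\le\sqrt{2\gamma TU}+\gamma s$. The vector $e$ stays within $W/\delta$ of its initial value. Projecting the increment of $r=y+\tilde r$ onto that initial value gives
\[
\gamma(T-s)-\frac{\gamma TW}{\delta}-W\le\mu\gamma T+D\le\gamma T-1 .
\]
Therefore $W(1+\gamma T/\delta)\ge1-\gamma s$.

As $I$ moves to infinity, $s\to0$. The two bounds on $W$ then bound $U$ away from zero. Thus, on every late interval, either $\|y\|$ falls below $\delta$ or it decreases by a fixed positive amount. Its possible increase per interval tends to zero, so $\limsup\|y\|\le\delta$. Since $\delta$ was arbitrary, $y\to0$.
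\end{proof}

\section{Examples}
Both examples are planar and are worked out analytically. No numerical simulations are reported.

\subsection{Example 1}
Consider the strip of equilateral triangles of side $2$ from \cite{vu}, with two leaders and $\mc N_i=\{i-1,i-2\}$. Take $\pi(i)=i-1$. Then $a_i$ is the measured vector from agent $i-1$ to agent $i-2$, turned by $\pm60^\circ$ and projected onto $B(0,2)$.

If the leaders move on circles of radius $R$ at speed $\gamma$, Assumption~\ref{as:motion} holds with $\mu=1/2$ and $D=2R$. Followers with the same top speed acquire the formation from every initial state, at an exponential rate $c\gamma/R$. The constant $c$ is the same for strips of every length. By Remark~\ref{rem:vel}, the velocities converge in mean square over unit time intervals.

The leaders may also travel without bound. Let $f=\gamma(\cos\vartheta,\pm\sin\vartheta)^\top$ with $0<\vartheta<\pi/2$, where the sign alternates every $T$ units of time. Then Theorem~\ref{th:main} applies with $\mu=\cos\vartheta$ and $D=\gamma T\sin\vartheta$.

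\subsection{Example 2}
The obvious law of speed $\gamma$ is pure pursuit, $u=\gamma e$ with $e=-x/\|x\|$. A classical computation shows that it is slow, even for a follower that knows its error $x$ exactly. Let $0<\|x(0)\|<R$, and let the leaders use
\[
f=\gamma(\cos\vartheta\,e+\sin\vartheta\,e^\perp),\qquad \vartheta=\arcsin(\|x\|/R).
\]
Then $\dot e=(\gamma/R)e^\perp$, so the follower moves on a circle of radius $R$. Since $\|x\|$ is nonincreasing, \eqref{eq:motion} holds with $D=4R$. However,
\[
\frac{d}{dt}\|x\|=-\gamma(1-\cos\vartheta)\ge-\frac{\gamma\|x\|^2}{R^2},
\qquad\text{so}\qquad
\|x(t)\|\ge\Big(\frac1{\|x(0)\|}+\frac{\gamma t}{R^2}\Big)^{-1}.
\]
Pure pursuit thus needs a time of order at least $1/\epsilon$ to reach accuracy $\epsilon$. The law \eqref{eq:law} needs a time $O(\log(1/\epsilon))$ against every motion in the same workspace.

\section{Conclusions}
Followers in an acyclic formation do not need a higher top speed than their leaders. Under Assumption~\ref{as:graph}, uniform convergence is possible exactly when the leaders' net displacement obeys a bound of the form \eqref{eq:motion}. Memoryless laws in unaligned frames then converge globally, with the same order of exponential rate as the best causal centralized controller.

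The constants are large and have not been optimized, and our bound on $C$ grows exponentially with the depth of the graph. The analysis assumes exact measurements and constant local frames, and it does not address collisions. Whether memory can be avoided on general directed graphs with cycles remains open.

\end{document}
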